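# The Value Curves of Intermittently Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the optimal value of a finite MDP depends on the probability $\rho$ that state information reaches the controller. This *value curve* is known to be continuous and nondecreasing, and we ask which curves actually occur. We first derive further constraints, which imply that a curve can be flat only on an initial interval. Next, we prove that a nonconstant rational function is a value curve if and only if it has no pole in $[0,1]$ and has positive derivative on $(0,1)$. Finally, we characterize the value curves of all problems whose optimal controllers have memory bounded uniformly in $\rho$. They are exactly the piecewise rational functions that satisfy three explicit conditions. In both results, the infimum of the possible discount factors is the eccentricity of the largest pole-free ellipse with foci $0$ and $1$.

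## 1 Introduction

A controller of a Markov decision process (MDP) often learns the state through a link that drops packets. Chen and Liew (2023) modeled this situation as an intermittently observable MDP (IOMDP), in which each state is delivered independently with probability $\rho$. A system designer can usually raise $\rho$ by spending more power or bandwidth. The return on this spending is described by the optimal value $\phi(\rho)$, which we call the value curve.

Chen and Liew proved that the value curve is nondecreasing and continuous (their Theorems 2 and 5). They also showed that a policy optimal at $\rho$ earns at least $\phi(\rho)$ on a better channel and at most $\phi(\rho)$ on a worse one (their Corollary 3). It is natural to ask what else the model forces. Must reliability have diminishing returns? Can the curve level off and then rise again? More generally, *which functions are value curves?*

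Later work has addressed the complexity of IOMDPs (Bovy et al., 2026), the loss of certainty equivalent policies under packet drops (Bozkurt et al., 2026), and the wider class of revealing POMDPs (Belly et al., 2024; Asadi et al., 2026). In static decision problems, the value of information has long been known to be nonconcave (Radner and Stiglitz, 1984). We know of no earlier description of the set of value curves.

Two results are closest to ours. Lehrer et al. (2016) characterized the values of fully observed MDPs as functions of the discount factor. These are the finite maxima of rational functions, with a restriction only on the poles. Mossel and Peres (2005), building on the Bernoulli factories of Keane and O'Brien (1994), showed that a finite automaton can turn $\rho$-coins into an $f(\rho)$-coin, for $f:(0,1)\to(0,1)$, exactly when $f$ is rational over $\mathbb Q$. From the first paper we borrow the method of building MDPs through closure operations. From the second we borrow the use of Pólya's theorem.

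Neither result answers our question. The transitions and rewards of an IOMDP cannot depend on the channel, so only the controller sees the $\rho$-coins. It can prove that a packet arrived by naming a fresh random bit of the state, but it can also pretend that the packet was lost, as in the disclosure model of Dye (1985). A construction must therefore control the gain from every concealment strategy, at every $\rho$ at once. This produces constraints with no counterpart for the discount factor. For example, a strictly increasing maximum of two polynomials can be impossible to realize with bounded memory. Our results are the following.

- We give a strict form of Corollary 3 of Chen and Liew, together with a new condition that forces corners. Every value curve is constant on a possibly trivial initial interval and has positive slope after it (Theorem 1 and Corollary 2).
- We determine all rational value curves, with no assumption on memory (Theorem 7).
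- We determine all value curves of IOMDPs with bounded memory. The constraints of Theorem 1 turn out to be the only ones (Theorem 9).
- For each of these curves, we find the exact threshold on the discount factor above which it can be realized.

Section 2 sets up the problem, and Section 3 derives the necessary conditions. Sections 4 and 5 treat rational and piecewise rational curves. Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Problem Statement

### 2.1 Preliminary: Intermittently Observable MDP

An IOMDP has a finite state set $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P$, a reward function $r:\mathcal S\times\mathcal A\to\mathbb R$, a discount factor $\beta\in(0,1)$, and an initial state $s_0$ known to the controller. None of these depends on $\rho$. Let $K=\max|r|$.

At time $t\ge1$, the controller observes $o_t=s_t$ if $\gamma_t=1$ and $o_t=\bot$ if $\gamma_t=0$. It does not observe rewards. The bits $\gamma_t$ are i.i.d., are independent of the randomness in the transitions, and equal $1$ with probability $\rho\in[0,1]$.

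A policy $\pi$ assigns an action to every finite sequence of observations, so it can be run on any channel. Define

$$\phi^\pi(\rho)=E^\pi_\rho\Big[\sum_{t\ge0}\beta^t r(s_t,a_t)\Big],\qquad \phi(\rho)=\max_\pi\phi^\pi(\rho).$$

The maximum exists because the policies form a compact product space, and randomization does not increase it.

### 2.2 Value Curves

We call $\phi:[0,1]\to\mathbb R$ the **value curve**. A *finite-state controller* is a policy that updates a finite memory after each observation and chooses its action from that memory. By Cramer's rule, its value is rational in $\rho$.

An IOMDP has **bounded memory** if there is an $m$ such that, at every $\rho$, some controller with at most $m$ memory states is optimal. This includes all finite-horizon problems. It also includes every problem for which the TA($L$) policies of Chen and Liew, with one fixed $L$, are exactly optimal at all $\rho$. Let $\mathcal V_\beta$ be the set of value curves of bounded-memory IOMDPs with discount factor $\beta$.

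A continuous $f:[0,1]\to\mathbb R$ is *piecewise rational* if it is rational on each interval of a finite partition. Its *pieces* are the rational functions that agree with it on an interval. Each piece is regarded as a function on the whole complex plane. Define

$$\beta^*(f)=\max\Big\{\frac1{|z|+|1-z|}: z\in\mathbb C\text{ is a pole of a piece of }f\Big\},$$

with $\beta^*(f)=0$ if there are no poles. Let

$$\mathcal E_\beta=\{z\in\mathbb C:\beta(|z|+|1-z|)<1\}.$$

This is the open ellipse with foci $0,1$ and eccentricity $\beta$. Let $\mathcal R_\beta$ be the ring of real rational functions with no pole in $\overline{\mathcal E_\beta}$.

We write $g[u,v]=(g(u)-g(v))/(u-v)$, with $g[v,v]=g'(v)$. The Bernstein basis is $B_{n,k}(\rho)=\binom nk\rho^k(1-\rho)^{n-k}$. Inequalities between functions are meant on $[0,1]$.

## 3 Structural Results

The results of this section hold for every IOMDP, with or without bounded memory.

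**Theorem 1.** *Let $\pi$ be any policy.*

1. *$\phi^\pi$ extends holomorphically to $\mathcal E_\beta$, where $|\phi^\pi(z)|\le K/\big(1-\beta(|z|+|1-z|)\big)$.*
2. *If $\pi$ is optimal at $\rho\in(0,1)$ and $\phi^\pi$ is not constant, then $\phi^\pi[u,\rho]>0$ for all $u\in(0,1)$.*
3. *If, in addition, $\phi^\pi(1)=\phi^\pi(\rho)$, then some policy $\pi'$ optimal at $\rho$ satisfies $(\phi^{\pi'})'(\rho)>(\phi^\pi)'(\rho)$.*

*Proof.* See Appendix A. ∎

Statement 1 uses the complex extension that Nacu and Peres (2005) applied to Bernoulli factories. Statement 2 is the strict form of Corollary 3 of Chen and Liew. Statement 3 says that if such a policy gains nothing from a perfect channel, then the value curve has a corner at $\rho$.

**Corollary 2.** *For some constant $C$, the function $\phi(\rho)+C\rho^2$ is convex. Moreover, there is $\rho_0\in[0,1]$ such that $\phi$ is constant on $[0,\rho_0]$ and has positive left and right derivatives at every point of $(\rho_0,1)$.*

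*Proof.* See Appendix A. ∎

Thus, once reliability has begun to pay, every further improvement pays. The next lemma lets us dispense with memory assumptions for rational curves.

**Lemma 3.** *If $\phi$ agrees on some interval $[1-\eta,1]$ with a function $g$ analytic at $1$, then $\phi^\pi=g$ near $1$ for some policy $\pi$. This policy can be chosen to depend only on the last received state and its age.*

*Proof.* See Appendix A. ∎

## 4 Rational Value Curves

### 4.1 Operations on Value Curves

**Lemma 4.** *The set $\mathcal V_\beta$ contains the constants. If $F,G\in\mathcal V_\beta$ and $c\ge0$, then $cF$, $F+G$ and $\max(F,G)$ belong to $\mathcal V_\beta$. If also $F\ge G$, then $\rho F+(1-\rho)G\in\mathcal V_\beta$.*

*Proof.* See Appendix B. ∎

The condition $F\ge G$ is what makes the controller willing to disclose a reception. Call a polynomial $p$ a *ramp* if $p(0)=0$, $p(1)=1$ and $p'>0$ on $(0,1)$.

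**Corollary 5.**

1. *If $F_0\le\dots\le F_n$ belong to $\mathcal V_\beta$, then so does $\sum_kB_{n,k}F_k$.*
2. *Every polynomial $p$ with $p'>0$ on $(0,1)$ belongs to $\mathcal V_\beta$.*
3. *If $p$ is a ramp and $F,G\in\mathcal V_\beta$, then $\max\{G,\;pF+(1-p)G\}\in\mathcal V_\beta$.*

*Proof.* The functions $\rho F_{k+1}+(1-\rho)F_k$ lie in $\mathcal V_\beta$ and are again ordered. Induction on $n$ gives statement 1.

By Pólya's theorem (Pólya, 1928), a polynomial that is positive on $[0,1]$ has positive coefficients in the Bernstein basis of every large degree. Apply it to $p'$ after removing the factors $\rho$ and $1-\rho$. Then $p'$ has nonnegative Bernstein coefficients, so $p=\sum_kc_kB_{n,k}$ with $p(0)=c_0\le\dots\le c_n=p(1)$. Now apply statement 1, with $F_k=c_k$ for statement 2 and with $F_k=c_k\max(F,G)+(1-c_k)G$ for statement 3. ∎

### 4.2 Realizing Poles

These operations create no poles. The following lemma supplies any prescribed poles outside the ellipse through an arbitrarily small curve.

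**Lemma 6.** *For every $h\in\mathcal R_\beta$ and $\varepsilon>0$, there is $T\in\mathcal V_\beta$ such that $h-T$ is a polynomial and $|T|,|T'|\le\varepsilon$ on $[0,1]$.*

*Proof.* See Appendix B. ∎

**Theorem 7.** *Let $f$ be a nonconstant real rational function.*

1. *If $f$ is the value curve of any IOMDP with discount factor $\beta$, then $f'>0$ on $(0,1)$ and $\beta\ge\beta^*(f)$.*
2. *If $f'>0$ on $(0,1)$ and $\beta^*(f)<\beta<1$, then $f\in\mathcal V_\beta$.*

*Proof.* Corollary 2 gives $f'>0$. By Lemma 3 and Theorem 1, $f$ has no pole in $\mathcal E_\beta$. This proves statement 1.

For statement 2, choose $N\ge1$ and $\kappa>0$ with $f'\ge\kappa(\rho(1-\rho))^{N-1}$. Hermite interpolation at $0$ and $1$ gives $h\in\mathcal R_\beta$ such that $f-B_{2N,N}h$ is a polynomial. Take $T$ from Lemma 6. By Corollary 5(1),

$$G=-\varepsilon\sum_{k<N}B_{2N,k}+B_{2N,N}T+\varepsilon\sum_{k>N}B_{2N,k}\in\mathcal V_\beta .$$

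Its derivative is $(B_{2N,N}T)'+2N\varepsilon(B_{2N-1,N-1}+B_{2N-1,N})$, so $|G'|\le C_N\varepsilon(\rho(1-\rho))^{N-1}$. For small $\varepsilon$, the difference $f-G$ is therefore a polynomial with positive derivative on $(0,1)$. Hence $f=(f-G)+G\in\mathcal V_\beta$. ∎

## 5 Piecewise Rational Value Curves

When the optimal policy changes with $\rho$, each piece of the curve is constrained even outside the interval where it is optimal.

**Definition 8.** A piecewise rational $f$ is **admissible** if every piece $g$ satisfies the following conditions.

- **(A1)** $g$ has no pole in $[0,1]$, and $g\le f$ on all of $[0,1]$.
- **(A2)** If $g$ is nonconstant, $\rho\in(0,1)$ and $g(\rho)=f(\rho)$, then $g[u,\rho]>0$ for all $u\in(0,1)$.
- **(A3)** If, in the situation of (A2), $g(1)=g(\rho)$, then $f'(\rho+)>g'(\rho)$.

Condition (A1) ensures that $\beta^*(f)<1$. We can now state the main result.

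**Theorem 9.** *A function is the value curve of a bounded-memory IOMDP if and only if it is admissible. More precisely:*

1. *If $f\in\mathcal V_\beta$, then $f$ is admissible and $\beta\ge\beta^*(f)$.*
2. *If $f$ is admissible and $\beta^*(f)<\beta<1$, then $f\in\mathcal V_\beta$.*

One cannot simply realize each piece and take the maximum. A piece may decrease outside its own interval, and then it is not a value curve. We instead place a value curve between the piece and $f$.

**Lemma 10.** *Let $f$ be admissible, let $g$ be a piece of $f$, and let $\beta^*(f)<\beta<1$. Then some $G\in\mathcal V_\beta$ satisfies $g\le G\le f$.*

*Proof.* See Appendix C. ∎

The idea is to write $g=\sum_kB_{n,k}F_k$ with each $F_k$ increasing in $\rho$. A controller that discloses $k$ of $n$ receptions may then enter an IOMDP with curve $F_k$. Near the set where $g=f$, we make $F_k$ increase with $k$, so full disclosure is optimal and earns exactly $g$. Elsewhere we keep every $F_k$ below $f$, so concealment cannot earn more than $f$. Degenerate behavior at $\rho=0$ and $\rho=1$ requires three further reductions, and (A3) enters there.

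*Proof of Theorem 9.* There are finitely many controllers with at most $m$ memory states. Hence any $f\in\mathcal V_\beta$ is piecewise rational, and each piece is the value of a controller. That controller is optimal wherever the piece meets $f$. The three statements of Theorem 1 now give (A1)–(A3) and $\beta\ge\beta^*(f)$.

Conversely, an admissible $f$ is the maximum of its pieces. It is therefore the maximum of the curves given by Lemma 10, and Lemma 4 applies. ∎

## 6 Examples

### 6.1 Rational Curves

Every polynomial with positive derivative on $(0,1)$ is a value curve at every discount factor. Returns to reliability can therefore alternate between increasing and diminishing any number of times. On the other hand, the strictly increasing polynomial $(\rho-\frac12)^3$ is never a value curve.

The function $\rho^2/(\rho^2+(1-\rho)^2)$ has poles $(1\pm i)/2$. It is a value curve for every $\beta>1/\sqrt2$ and for no $\beta<1/\sqrt2$.

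### 6.2 Curves with Two Pieces

For $0<c<2$, consider the strictly increasing function

$$f_c(\rho)=\max\{\rho-c\rho^2,\ \rho-c/16\}.$$

The piece $g=\rho-c\rho^2$ meets $f_c$ on $[0,\frac14]$, and $g[u,\rho]=1-c(u+\rho)$. So (A2) holds exactly when $c\le\frac45$. At $c=\frac45$, the corner at $\frac14$ satisfies (A3). Thus **$f_c$ is a bounded-memory value curve if and only if $c\le\frac45$.** For $\frac12<c\le\frac45$, a controller that is optimal on $[0,\frac14]$ loses value as the channel improves from $1/(2c)$ to $1$.

Condition (A3) is not redundant. The function $\rho-c\rho^2+\max(\rho-\frac14,0)^3$ satisfies (A1) and (A2) for $0<c\le\frac45$. It is admissible for $c<\frac45$ and violates (A3) at $c=\frac45$.

### 6.3 A Transcendental Function

Rationality in Theorem 7(2) cannot be replaced by analyticity, because $e^\rho$ is not the value curve of any IOMDP. Suppose it were, and take the policy of Lemma 3. Conditioning on the first reception gives a system $v=R+Mv$ for its values at the known states. The entries of $R$ and $M$ are power series in $1-\rho$, with coefficients in the ring generated by $\beta$ and the entries of $P$ and $r$. Also, $I-M$ is invertible at $\rho=1$.

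Hence all Taylor coefficients $e/n!$ lie in one finitely generated ring. After adjoining $1/e$, this ring contains $\mathbb Q$. That is impossible, since the residue fields of a finitely generated ring are finite.

## 7 Conclusion

We determined the value curves of bounded-memory IOMDPs and the rational value curves of arbitrary IOMDPs. The restrictions come from three sources: the optimality of the curve, discounting, and the freedom to ignore a single packet. For each curve, the poles determine the threshold on the discount factor.

We did not treat the boundary case $\beta=\beta^*(f)$, and we gave no bounds on the number of states or the size of the rewards. For problems that need unbounded memory, the constraints of Section 3 still apply, but a full description of the non-rational curves remains open.

## Appendix A

### A.1 Proof of Theorem 1

For $w\in\{0,1\}^t$ with $j$ ones, let $\nu_z(w)=z^j(1-z)^{t-j}$. Let $R(w)$ be the expected reward of $\pi$ at time $t$ given $(\gamma_1,\dots,\gamma_t)=w$. It does not depend on $\rho$, and

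$$\phi^\pi(z)=\sum_{t\ge0}\beta^t\sum_{w\in\{0,1\}^t}\nu_z(w)R(w).$$

Since $\sum_{w\in\{0,1\}^t}|\nu_z(w)|=(|z|+|1-z|)^t$, statement 1 follows.

For $w\in\{0,1\}^{t-1}$, define the worth of the packet at time $t$ by

$$h_v(w)=\sum_{n\ge0}\beta^{t+n}\sum_{y\in\{0,1\}^n}\nu_v(y)\,[R(w1y)-R(w0y)].$$

This is holomorphic in $v\in\mathcal E_\beta$. It is $O(\beta^t)$, uniformly in $w$ and locally uniformly in $v$.

Let $J_t$ be the value of $\pi$ when the first $t$ bits have parameter $u$ and the rest have parameter $v$. Then $J_t-J_{t-1}=(u-v)\sum_{w\in\{0,1\}^{t-1}}\nu_u(w)h_v(w)$. Summing over $t$, and using continuity when $u=v$, we get

$$\phi^\pi[u,v]=\sum_{w}\nu_u(w)h_v(w),\qquad u,v\in[0,1],\tag{1}$$

where $w$ ranges over all finite words. This is a version, indexed by reception patterns, of the perturbation identity in Chen and Liew's proof of monotonicity.

For $w\in\{0,1\}^{t-1}$, let $\pi_w$ follow $\pi$, except that it replaces $o_t$ by $\bot$ when the first $t-1$ bits equal $w$. On the pattern $w1y$, it behaves as $\pi$ does on $w0y$. Therefore

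$$\phi^{\pi_w}(v)=\phi^\pi(v)-v\,\nu_v(w)h_v(w).\tag{2}$$

If $\pi$ is optimal at $\rho\in(0,1)$, then (2) gives $h_\rho(w)\ge0$ for all $w$. If all these numbers vanish, (1) shows that $\phi^\pi$ is constant. Otherwise (1) with $v=\rho$ is positive for every $u\in(0,1)$. This proves statement 2.

For statement 3, equation (1) gives $\phi^\pi[1,v]=\sum_{n\ge0}h_v(1^n)$. The left side vanishes at $v=\rho$, so every $h_\rho(1^n)$ is zero. Its derivative at $\rho$ is $-(\phi^\pi)'(\rho)/(1-\rho)<0$. The series may be differentiated termwise, so some $h_v(1^n)$ has negative derivative at $\rho$. By (2), the policy $\pi'=\pi_{1^n}$ has the required properties. ∎

### A.2 Proof of Corollary 2

Theorem 1(1) and Cauchy's estimate bound $(\phi^\pi)''$ on $[0,1]$ uniformly in $\pi$. Hence $\phi+C\rho^2$ is a maximum of convex functions for some $C$. The first derivatives are also uniformly bounded, so $\phi$ is continuous. By Theorem 1(2), it is nondecreasing.

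Let $\rho_0=\max\{\rho:\phi(\rho)=\phi(0)\}$ and fix $\rho\in(\rho_0,1)$. Take $\rho_n\uparrow\rho$ and policies $\pi_n$ optimal at $\rho_n$. Along a subsequence, $\pi_n$ converges pointwise to a policy $\pi$. Then $\phi^{\pi_n}\to\phi^\pi$ locally uniformly in $\mathcal E_\beta$, and $\pi$ is optimal at $\rho$. Its value is nonconstant, because $\phi^\pi(0)\le\phi(0)<\phi(\rho)$. Thus

$$\phi[\rho_n,\rho]\ge\phi^{\pi_n}[\rho_n,\rho]\to(\phi^\pi)'(\rho)>0.$$

So the left derivative is positive. By the convexity above, the right derivative is at least as large. ∎

### A.3 Proof of Lemma 3

The tree MDP of Chen and Liew (2023, Section 4.1) has a deterministic stationary optimal policy at each $\rho>0$. Such a policy is a map $\mathcal S\times\mathbb N\to\mathcal A$, whose arguments are the last received state and its age.

Take $\rho_n\uparrow1$ and optimal maps $\pi_n$ of this kind. Along a subsequence, $\pi_n$ agrees with a fixed map $\pi$ at all ages below $L_n$, where $L_n\to\infty$. The two policies act identically until $L_n$ consecutive losses occur. Therefore, for large $n$,

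$$|g(\rho_n)-\phi^\pi(\rho_n)|\le2K\sum_{t\ge0}t\beta^t(1-\rho_n)^{L_n}.$$

The analytic function $g-\phi^\pi$ thus vanishes to infinite order at $1$. ∎

## Appendix B

### B.1 Proof of Lemma 4

Constants and multiples are immediate. Let $\mathcal M_F$ and $\mathcal M_G$ realize $F$ and $G$. We use their disjoint union together with a few new states. An action is a tuple, with one coordinate read by each machine and one read by the new states. New states pay zero unless stated otherwise.

*Maximum.* The first action selects a machine, whose rewards are multiplied by $1/\beta$.

*Sum.* The first transition selects a machine by a fair coin, and rewards are multiplied by $2/\beta$. Even a controller that is told the coin earns at most $F+G$. It earns this amount by running optimal controllers for both machines in parallel, each treating states of the other machine as $\bot$.

*Last operation.* The state at time 1 is a fair bit, and the controller may pass or guess it. Passing leads to the initial state of $\mathcal M_G$. Any guess leads to the initial state of $\mathcal M_F$, and a wrong guess costs $C$. The rewards of both machines are multiplied by $\beta^{-2}$. The controller knows which machine it enters, so the value is

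$$\rho\max(F,G)+(1-\rho)\max(G,\,F-\beta C/2).$$

For $F\ge G$ and large $C$, this equals $\rho F+(1-\rho)G$.

Each construction preserves bounded memory. ∎

### B.2 Proof of Lemma 6

**A chain driven by the channel.** Let $\mu_0,\mu_1$ be stochastic matrices on a finite set $Q$, and let $c\in\mathbb R^Q$. Put

$$H(\rho)=\big(I-\beta(\rho\mu_1+(1-\rho)\mu_0)\big)^{-1}c,\qquad C=\frac{\|c\|_\infty}{1-\beta}.$$

We claim that for each $q\in Q$,

$$V_q(\rho):=H_q(\rho)+\frac{2C\rho}{1-\beta}\in\mathcal V_\beta.\tag{3}$$

Use states $(q,x)$, where $x$ is a fair bit drawn afresh at every step. Passing pays $c_q$ and moves $q$ according to $\mu_0$. Guessing $x$ moves $q$ according to $\mu_1$, and pays $c_q+2C$ if right and $c_q-6C$ if wrong. An extra initial state starts this process at time 1, and all rewards are then divided by $\beta$.

Suppose the controller is told $q$ at every step. Since $\|H\|_\infty\le C$, the continuation values computed from $V$ after a pass and after a guess differ by at most $2C$. Hence a correct guess is best after a reception. After a loss, a guess has mean bonus $-2C$, so passing is best. It follows that $V$ solves the Bellman equation. This optimal rule uses only the current observation and does not need $q$, which proves (3).

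**A linear representation of $h$.** Let $z$ be a pole of $h$ of order $k$, so that $\sigma=1/(|z|+|1-z|)<\beta$. Set

$$a_1=\sigma\frac{\bar z}{|z|},\qquad a_0=\sigma\frac{1-\bar z}{|1-z|},\qquad \ell(\rho)=\rho a_1+(1-\rho)a_0 .$$

Then $\ell(z)=1$ and $|a_i|<1$. So $a_1\ne a_0$ and $1-\ell(\rho)=(a_1-a_0)(z-\rho)$.

Let $J$ be the $k\times k$ nilpotent shift. Put $M_i=a_iI+\eta J$ with $0<\eta<\beta-\sigma$, and $M(\rho)=\rho M_1+(1-\rho)M_0$. The first row of $(I-M(\rho))^{-1}$ has entries $\eta^{j-1}(1-\ell)^{-j}$ for $1\le j\le k$. These span the principal parts at $z$ of order at most $k$.

Take the direct sum over all poles and pass to real parts. We obtain real matrices $M_0,M_1$ of Euclidean norm less than some $\theta<\beta$, and real vectors $\xi,\zeta$ with $\|\zeta\|\le1$, such that

$$h(\rho)=\text{polynomial}+\sum_{t\ge0}\xi^\top M(\rho)^t\zeta,\qquad\rho\in[0,1].$$

**From matrices to chains.** We use an invariant polytope, as in positive realization theory (Benvenuti and Farina, 2004). Choose a finite subset $X\ni\zeta$ of the unit ball whose convex hull contains the ball of radius $\max_i\|M_i\|/\theta<1$. For $x\in X$, both $M_ix/\theta$ and $M_ix/\beta$ are means of probability distributions on $X$.

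Let $Q=\{0,\dots,n\}\times X$, and define $\mu_i$ as follows.

- A state $(t,x)$ with $t<n$ moves to $(t+1,x')$, where $Ex'=M_ix/\theta$. Its reward is zero.
- A state $(n,x)$ moves to $(n,x')$, where $Ex'=M_ix/\beta$. Its reward is $(\theta/\beta)^n\xi^\top x$.

For $q=(0,\zeta)$, claim (3) gives

$$T=\sum_{t\ge n}\xi^\top M(\rho)^t\zeta+\frac{2C\rho}{1-\beta}\in\mathcal V_\beta,\qquad C=O((\theta/\beta)^n).$$

The difference $h-T$ is a polynomial, and $T\to0$ in $C^1[0,1]$ as $n\to\infty$. ∎

## Appendix C

This appendix proves Lemma 10.

### C.1 Pairs

Let $g\in\mathcal R_\beta$, and let $f\ge g$ be piecewise rational. Write $Z=\{\rho\in[0,1]:g(\rho)=f(\rho)\}$ and $Z^\circ=Z\cap(0,1)$. The set $Z$ is a finite union of points and closed intervals. We call $(g,f)$ a *pair* if $Z$ contains an interval and the following hold.

- **(P1)** For some $\rho_0\in[0,1)$, $f$ is constant on $[0,\rho_0]$ and has positive one-sided derivatives on $(\rho_0,1)$.
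- **(P2)** $g[u,\rho]>0$ whenever $\rho\in Z^\circ$ and $\rho\le u<1$.

Inequalities for $f'$ refer to its one-sided derivatives. A pair is *solvable* if some $G\in\mathcal V_\beta$ satisfies $g\le G\le f$. Adding a constant to both functions preserves solvability. A pair is *tied at* $\tau\in Z^\circ$ if $g(\tau)=g(1)$, and it is *untied* if there is no such $\tau$. We record two facts.

**Fact 1.** Choose $\eta>0$ so small that $Z$ meets each of $(0,\eta]$ and $[1-\eta,1)$ either fully or not at all. Let $Y=Z\cap[\eta,1-\eta]$, a compact set. Given (P1), it suffices to check (P2) and the absence of ties for $\rho\in Y$.

Indeed, if $Z$ contains one of the two end intervals, then its inner endpoint lies in $Y$, so $g$ is nonconstant. By (P1), $g'>0$ on that interval. The required inequalities then follow, by passing through $\eta$ when necessary.

**Fact 2.** If a pair is tied at $\tau$ and normalized by $g(\tau)=g(1)=0$, then $g>0$ on $(\tau,1)$ and $\tau=\max Z$.

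The first claim is (P2). A point $\rho\in Z\cap(\tau,1)$ would give $g(1)\ge g(\rho)>0$. Finally, $f(1)>0$ because $f$ is nondecreasing and $f\ge g$, so $1\notin Z$.

### C.2 The Basic Construction

**Lemma 11.** *A pair is solvable if $g(x)<g(y)$ whenever $x\in Z$ and $x<y\le1$.*

*Proof.* For any $x<y$ we have $g(x)\le f(x)\le f(y)$. Equality throughout would put $x$ in $Z$ and give $g(y)\le g(x)$, contrary to the hypothesis. Therefore

$$g(x)<g(y)\quad\text{whenever }x<y\text{ and at least one of }x,y\text{ lies in }Z.\tag{4}$$

By (P2), (4) and rationality, $g'>0$ in a neighborhood of $Z$, except possibly at $0$ and $1$.

*Step 1: a smooth family.* We construct a smooth $\Phi$ on $[0,1]^2$ and a relatively open set $U\supset Z$ such that

$$\Phi(x,x)=g(x),\qquad \Phi(x,y)=g(y)\ \text{ for }y\in U,\tag{5}$$

$$\partial_y\Phi(x,y)>0\ \text{ and }\ \Phi(x,y)<f(y)\ \text{ for }y\notin Z.\tag{6}$$

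Fix $x_0\in[0,1]$. We first find a smooth $m$ that equals $g$ near $Z$, has $m(x_0)=g(x_0)$, and satisfies $m'>0$ and $m<f$ outside $Z$. Put $m=g$ near $Z$. If $x_0\notin Z$, put $m(y)=g(x_0)+y-x_0$ near $x_0$.

By (4), if these neighborhoods are small, each gap $[u,v]$ between them has $m(u)<m(v)$, $m(u)<f(u)$ and $m(v)<f(v)$. Let $m$ rise slowly from $u$, staying below $\min\{f(u),m(v)\}$. Then let it climb to $m(v)$ within a short interval before $v$ on which $f>m(v)$. Since $f$ is nondecreasing, $m<f$ throughout the gap. A gap containing $1$ needs only the slow part. In a gap containing $0$, keep the slow part below $\min\{f(0),m(v)\}$.

If $x_0\notin Z$, let $\chi$ be a smooth cutoff equal to $1$ near $x_0$ and to $0$ near $Z$. If $x_0\in Z$, let $\chi=0$. For $x$ near $x_0$, the function $m(y)+(g(x)-m(x))\chi(y)$ satisfies (5) and (6). These conditions are convex and involve no derivative in $x$. A finite partition of unity in $x$ therefore gives $\Phi$.

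*Step 2: polynomial approximation.* Let $\omega(y)=\prod_{e\in Z\cap\{0,1\}}(y-e)^{2N}$. Near a zero of $\omega$ we have $\partial_y\Phi=g'$, and elsewhere $\partial_y\Phi>0$. Hence, for large $N$ and some $\kappa>0$,

$$\partial_y\Phi(x,y)\ge\kappa\big(\omega(y)+|\omega'(y)|\big)\quad\text{on }[0,1]^2.\tag{7}$$

By (5), we can write $\Phi(x,y)=g(y)+\omega(y)(x-y)H_0(x,y)$, where $H_0$ is smooth and vanishes for $y\in U$. For small $\varepsilon>0$, choose a polynomial $H$ within $\varepsilon^2$ of $H_0+\varepsilon$ in $C^1$. Put $D(x,y)=(x-y)H(x,y)$. For $y\in U$, we have $\partial_xD\ge\varepsilon-2\varepsilon^2>0$.

For large $n$, expand $D(x,y)=\sum_kB_{n,k}(x)D_k(y)$, and set $F_k=g+\omega D_k\in\mathcal R_\beta$. Since $D(y,y)=0$,

$$\sum_kB_{n,k}F_k=g.\tag{8}$$

The $k$-th Bernstein coefficient of $x^j$ is $\binom kj/\binom nj=(k/n)^j+O(1/n)$. So, uniformly in $k$,

$$D_k=D(k/n,\cdot)+O(1/n)\ \text{ in }C^1,\qquad n(D_{k+1}-D_k)=\partial_xD(k/n,\cdot)+O(1/n).$$

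Choose $\varepsilon$ small and then $n$ large. Then $F_k=\Phi(k/n,\cdot)+\omega E_k$ with $\|E_k\|_{C^1}=O(\varepsilon)$. We obtain three properties:

- $F_k'>0$ on $(0,1)$, by (7).
- $F_k<f$ on the compact set $[0,1]\setminus U$, by (6).
- $F_0\le\dots\le F_n$ on $U$, by the bound on $\partial_xD$.

*Step 3: assembly.* By Theorem 7, every $F_k$ lies in $\mathcal V_\beta$. By Lemma 4 and Corollary 5, so does

$$G=\sum_kB_{n,k}\max_{j\le k}F_j .$$

By (8), $G\ge g$, with equality on $U$. Outside $U$, we have $G<f$. ∎

### C.3 Untied Pairs

The next reductions divide by a polynomial, and this must create no poles in the ellipse.

**Lemma 12.** *For every integer $M\ge1$, there is a ramp $p_M$ such that $p_M(z)/z$ has no zero in $\overline{\mathcal E_\beta}$ and*

$$\rho\,p_M'(\rho)/p_M(\rho)\le(1-\rho)^M,\qquad 0<\rho\le1.\tag{9}$$

*Consequently, $1/p_M(\rho)\le1+1/(M\rho)$, and $p_M\to1$ in $C^1[\eta,1]$ for every $\eta>0$.*

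*Proof.* Define the polynomial $Q(z)=\int_0^z((1-t)^{M+1}-1)\,dt/t$. Then $(ze^{Q})'=(1-z)^{M+1}e^{Q}$. Let $T_n$ be the Taylor polynomials of $e^Q$ at $0$, and put

$$q_n(z)=\int_0^z(1-t)^{M+1}T_n(t)\,dt .$$

Then $q_n(z)/z\to e^{Q(z)}$ locally uniformly in $\mathbb C$. For large $n$, this quotient has no zero in $\overline{\mathcal E_\beta}$, and $T_n>0$ on $[0,1]$.

The function $zT_n/q_n$ equals $1$ at $0$ and tends to $1$ in $C^1[0,1]$. So it is at most $1+\rho$ on $[0,1]$ for large $n$. This gives $\rho q_n'/q_n\le(1-\rho)^{M+1}(1+\rho)\le(1-\rho)^M$. Take $p_M=q_n/q_n(1)$.

The consequences follow from (9) by integrating $p_M'/p_M$ from $\rho$ to $1$ and using $(1-t)^M\le1/(1+Mt)$. ∎

**Lemma 13.** *Every untied pair is solvable.*

*Proof.* The hypothesis of Lemma 11 holds for every $x\in Z\setminus\{0\}$. It also holds at $0$ if $Z$ contains an interval $[0,\eta]$. In the remaining case, $f-g$ vanishes at $0$ to a finite order $l\ge0$. We use induction on $l$, the case $l=0$ being Lemma 11.

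Let $l\ge1$, and normalize $f(0)=g(0)=0$. We claim that $(g/p_M,f/p_M)$ is an untied pair for large $M$. Lemma 12 gives $g/p_M\in\mathcal R_\beta$, and $Z^\circ$ is unchanged.

By (9), property (P1) follows if $\rho f'/f>(1-\rho)^M$ on $(\rho_0,1)$. We check this in three ranges.

- If $\rho_0>0$, then $\rho f'/f\to\infty$ as $\rho\downarrow\rho_0$.
- If $\rho_0=0$, then $\rho f'/f$ is rational near $0$ with value at least $1$ there. So it is at least $1-C\rho$ near $0$, for some $C>0$. This exceeds $1/(1+M\rho)\ge(1-\rho)^M$ when $0<\rho\le1/(2C)$ and $M>2C$.
- Away from $\rho_0$, we have $\rho f'/f\ge\kappa(1-\rho)^k$ for some $\kappa>0$ and $k$. This suffices for large $M$.

On the compact set $\{\rho\in Y,\ \rho\le u\le1\}$, the continuous function $g[u,\rho]$ is positive. Since $g/p_M\to g$ in $C^1[\eta,1]$, so is $(g/p_M)[u,\rho]$ for large $M$. Fact 1 now proves the claim.

The new pair has order $l-1$, so it has a solution $\tilde G$. By Corollary 5(3), $G=\max(0,p_M\tilde G)\in\mathcal V_\beta$. Since $f\ge0$, we have $g\le G\le f$. ∎

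### C.4 Tied Pairs

**Lemma 14.** *A pair tied at $\tau$ is solvable if $f'(\tau+)>g'(\tau)$ and $f'$ has a positive lower bound on $[0,\tau]$.*

*Proof.* Normalize as in Fact 2. Let $j$ be the order of the zero of $g$ at $1$, and put $\psi(\rho)=p_M(1-\rho)^j$. Define

$$\tilde g=g/\psi,\qquad \tilde f=f/\psi\ \text{ on }[0,\tau],\qquad\tilde f=f\ \text{ on }[\tau,1].$$

The ellipse is symmetric under $z\mapsto1-z$, so $\tilde g\in\mathcal R_\beta$. Also, $\tilde g>0$ on $(\tau,1]$.

The function $q=g/((1-\rho)^jf)$ extends continuously to $[\tau,1]$. It satisfies $(1-\rho)^jq<1$ there, where at $\tau$ we use $f'(\tau+)>g'(\tau)$. By Lemma 12, for large $M$,

$$\tilde g/f\le q\cdot(1-\rho+1/M)^j<1\quad\text{on }(\tau,1].$$

Hence $\tilde g\le\tilde f$, and $Z$ is unchanged.

Since $\psi\to1$ in $C^1[0,\tau]$, for large $M$ the function $\tilde f$ satisfies (P1), and $\tilde g[u,\rho]>0$ for $\rho\in Y$ and $\rho\le u\le\tau$. For $\rho\in Y$ and $u\in(\tau,1]$, we have $\tilde g(u)>0\ge\tilde g(\rho)$. Thus $(\tilde g,\tilde f)$ is an untied pair, and Lemma 13 gives a solution $\tilde G$.

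The polynomial $1-\psi$ is a ramp, so $G=\max(\tilde G,\psi\tilde G)\in\mathcal V_\beta$ by Corollary 5(3). We have $G\ge\psi\tilde g=g$. Since $f\le0$ on $[0,\tau]$ and $f\ge0$ on $[\tau,1]$, we also have $G\le\max(\tilde f,\psi\tilde f)=f$. ∎

**Lemma 15.** *A pair tied at $\tau$ is solvable if $f'(\tau+)>g'(\tau)$ and either $\rho_0=0$ or $f'(\rho_0+)>0$.*

*Proof.* We split the pair into an untied pair and a pair covered by Lemma 14. Normalize as in Fact 2.

The set $Z$ misses $(0,\rho_0)$, since a contact there would have $g'=0$. As $Z$ contains an interval, $\rho_0<\tau$. Put $d(\rho)=(\rho-\rho_0)(\tau-\rho)$. For some $N$ and $\kappa>0$,

$$f'\ge\kappa\rho^N\ \text{ on }(\rho_0,\tau],\tag{10}$$

$$f-g\ge\kappa\rho^N|d|\ \text{ on }[0,\rho_0]\cup[\tau,1],\tag{11}$$

$$g\ge\kappa(1-\rho)^N|d|\ \text{ on }[\tau,1].\tag{12}$$

To see this, note that all zeros at $0$ and $1$ involved here have finite order. Inequality (10) uses (P1) and the hypothesis at $\rho_0$. In (11), the zero at $\tau$ is simple because $f'(\tau+)>g'(\tau)$, and a zero at $\rho_0>0$ is simple by (P2). In (12), the zero at $\tau$ is simple by (P2).

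Let $p$ be the ramp with $p'$ proportional to $(\rho(1-\rho))^N$. For small $\delta>0$, set

$$g_0=g-\delta pd,\qquad f_0=f-\delta pd\,\mathbf 1_{[\rho_0,\tau]},$$

$$g_1=g+\delta(1-p)d,\qquad f_1=f+\delta(1-p)d\,\mathbf 1_{[0,\tau]}.$$

We verify that $(g_0,f_0)$ and $(g_1,f_1)$ are pairs.

*Contact sets.* The difference $f_0-g_0$ equals $f-g$ on $[\rho_0,\tau]$. By (11), it lies between $(f-g)/2$ and $f-g$ elsewhere. The difference $f_1-g_1$ equals $f-g$ on $[0,\tau]$ and is at least $f-g$ on $[\tau,1]$. So $g_i\le f_i$, with contact set $Z$ in both cases.

*Property (P1).* For $f_0$, this follows from (10) and $(pd)'=O(\rho^N)$. The derivative of $(1-p)d$ is positive on $[0,\rho_0]$, and hence on $[0,\rho_1]$ for some $\rho_1\in(\rho_0,\tau)$ independent of $\delta$. Using (10) on $[\rho_1,\tau]$, we see that $f_1'$ has a positive lower bound on $[0,\tau]$.

*Property (P2).* By compactness, $g_i[u,\rho]>0$ for $\rho\in Y$ and $\rho\le u\le\tau$. In particular, $g_i\le g_i(\tau)=0$ on $Y$. Moreover, $g_0=g+\delta p|d|>0$ on $(\tau,1]$, and (12) gives $g_1>0$ on $(\tau,1)$. Fact 1 applies.

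The first pair is untied, so Lemma 13 gives a solution $G_0$. The second is tied at $\tau$, and $f_1'(\tau+)=f'(\tau+)>g'(\tau)>g_1'(\tau)$. So Lemma 14 gives a solution $G_1$. By Corollary 5(3),

$$G=\max\{G_0,\ pG_1+(1-p)G_0\}\in\mathcal V_\beta .$$

Since $pg_1+(1-p)g_0=g$, we have $G\ge g$. Finally, $f_0\le f$ and

$$pf_1+(1-p)f_0=f+\delta p(1-p)d\,\mathbf 1_{[0,\rho_0]}\le f,$$

so $G\le f$. ∎

### C.5 Proof of Lemma 10

If $g$ is constant, take $G=g$. Otherwise $f$ is nonconstant. By (A2), on each interval of its partition $f$ is either constant or has positive derivative. In the second case this includes the endpoints that lie in $(0,1)$. Thus $f$ is nondecreasing.

By (A1), a constant piece is at most $f(0)$, and so it equals $f(0)$. Hence (P1) holds, and $f'(\rho_0+)>0$ if $\rho_0>0$. Condition (A2) gives (P2), and $\beta>\beta^*(f)$ gives $g\in\mathcal R_\beta$. So $(g,f)$ is a pair.

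If the pair is untied, apply Lemma 13. If it is tied, (A3) supplies the remaining hypothesis of Lemma 15. ∎
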